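# Sig-Splines on long histories: loss of memory and the critical order of truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the truncated signature of a long time series carries almost no information about its recent lags. Consider an equally spaced, stationary, $d$-dimensional Markov process of finite order whose transition density is bounded above and away from zero. Any predictor based on the order-$L$ signature of $t$ observations, linear or not, gains at most $O((d+1)^L\ln t/t)$ nats over the best predictor based on the last observation. If this quantity is small and the process is not first-order Markov, every generator conditioned on the signature of its own samples can be told from the data with exponentially small error. Conversely, at order $\log_{d+1}t+O(\ln\ln t)$, Sig-Splines with sufficiently many bins approximate the conditional law in expected Wasserstein distance. This determines the critical order up to $O(\ln\ln t)$.

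## 1 Introduction

A generative model for time series has to summarise the past before it can draw the next observation. The Sig-Splines of Wiese, Murray and Korn [1] use the truncated signature of the history for this purpose. Their calibration is convex, and their universality theorem concerns Markov processes with finitely many lags. That theorem does not say how the order of truncation $L$ depends on the length $t$ of the history.

Since only a few lags matter, one might hope that a fixed order works for every $t$. Failing that, one might give up convexity and apply a neural network to the signature. Counting coordinates does not exclude either hope, because the signature need only retain a few numbers, and one real coordinate can hold any amount of information.

In this paper, we show that neither improvement is possible. Take an equally spaced, stationary, $[0,1]^d$-valued Markov process of finite order, with transition density bounded above and away from zero. We establish three properties:

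- *Loss of memory*: If $(d+1)^L\ln t=o(t)$, then given the last observation, the signature is asymptotically independent of the next observation and of any fixed number of earlier lags.
- *Separation*: In the same regime, unless the process is first-order Markov, every generator conditioned on the signature has a path law that is exponentially close to singular with respect to the true one. The generator may be nonlinear and may change at every step.
- *Sharpness*: If $(d+1)^L\ge C_dL^{d+1}t$, both obstructions vanish. Unmodified Sig-Splines, with no limit on bins or weights, then approximate the conditional law in expected Wasserstein distance.

The truncated signature has about $(d+1)^L$ entries. Up to logarithmic factors, it therefore needs as many entries to retain the second-to-last observation as to retain the whole history.

## 2 Related work

Levin, Lyons and Ni [2] recover a time series linearly from its signature, at an order proportional to its length. Horvath et al. [3] prove minimax rates for linear signature functionals of diffusions. Lower bounds for linear functionals leave open what a nonlinear readout, as in deep signature transforms [4], can achieve. Our bounds cover every measurable readout.

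The absence of fading memory in the signature motivates the weighted signatures of Abi Jaber and Sotnikov [5] and of Bloch et al. [6]. Drobac et al. [7] use sliding windows instead. Cuchiero, Primavera and Svaluto-Ferro [8] observe that the signature lift of a Markov diffusion cannot forget its initial condition, whereas signature-dependent coefficients can make it mean-reverting. Our separation theorem allows such feedback.

For random walks on groups, an increment of the entropy equals the information that the position carries about one step. This identity is due to Kaimanovich and Vershik [9] and Derriennic [10], and it is our starting point. We need it for dependent data on a group whose dimension grows almost linearly with $t$. The necessary entropy estimate uses the leading-coefficient argument familiar from the Mahler measure [11]. The separation theorem is in the spirit of Landauer's observation that a reversible memory cannot erase [12].

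Sharpness requires an identifiability statement. Améndola, Friz and Sturmfels [13] conjectured generic identifiability for piecewise linear paths. Pfeffer, Seigal and Sturmfels [14] proved it at order three for paths with at most as many steps as dimensions. We prove the version we need, for equally spaced time stamps. Dimension-growth arguments like our Lemma 1 are standard; compare [15].

## 3 Signatures

Let $x_1,x_2,\dots\in[0,1]^d$ be observed at times $1,2,\dots$. Add the basepoint $x_0=0$ and write $x_{s:t}=(x_s,\dots,x_t)$. Fix $L\ge1$. Let $\mathfrak g$ be the Lie algebra generated by $e_0,\dots,e_d$ in the tensor algebra truncated at order $L$, and let $G=\exp\mathfrak g$. The letter $0$ stands for time.

**Definition 1 (Signature of the history).** For $v,v_1,\dots,v_n\in\mathbb R^d$ put
$$g(v)=\exp\Big(e_0+\sum_{i=1}^dv^ie_i\Big),\qquad \sigma_n(v_1,\dots,v_n)=g(v_1)\cdots g(v_n).$$
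The truncated signature of the time-augmented, linearly interpolated history is
$$S_t=\sigma_t(x_1-x_0,\dots,x_t-x_{t-1}).$$

The coefficients of Lyndon words of length at most $L$ are global coordinates on $G$. Every coefficient of length $j$ is a polynomial over $\mathbb Q$ in the Lyndon coefficients of length at most $j$ [13, 16].

We multiply each coordinate of length $j$ by $j!$ and omit the word $0$, whose value is known. Then $S_t=(x_t,Z_t)\in\mathbb R^D$, where $Z_t$ collects the coordinates of length at least two. Witt's formula gives
$$DL\asymp(d+1)^L,$$
with constants depending on $d$. We use three elementary facts.

**(S1)** The coordinates of $\sigma_n$ are integer polynomials of degree at most $L$. The coordinates of $S_t$ lie in $[-t^L,t^L]$.

**(S2)** Left or right multiplication by a fixed element adds to each coordinate a polynomial in coordinates of smaller length. It therefore preserves volume. In particular, for fixed $x_{s:t}$, the map $Z_s\mapsto Z_t$ is a volume-preserving bijection.

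**(S3)** Applying one invertible affine map to all of $v_1,\dots,v_n$ transforms the tensor $\sigma_n$ by an invertible linear map. This linear map has rational coefficients if the affine map does.

## 4 Signature spline flows

A Sig-Spline draws the coordinates of $x_{t+1}$ in turn. Coordinate $i$ has a density that is constant on $N$ equal bins. The bin probabilities are the softmax of $N$ linear functionals of the masked signature
$$S_t\,g(v^{<i}),$$
constant term included. Here $v^{<i}$ keeps the first $i-1$ coordinates of $x_{t+1}-x_t$ and replaces the others by zero. Thus the history enters only through $S_t$, and our lower bounds use nothing else.

**Definition 2 (Signature model and generator).** A *signature model* is a Markov kernel $q(\cdot\mid S_t)$ into $[0,1]^d$. A *signature generator* is a law of $x_{1:T}$ under which, for $1\le t<T$, the law of $x_{t+1}$ given $x_{1:t}$ is a signature model $q_t(\cdot\mid S_t)$.

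Let $p(\cdot\mid\mathcal F_t)$ be the true law of $x_{t+1}$ given $x_{1:t}$. We use the objective of [1] and a weaker one:
$$\mathrm{aKL}(p,q)=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathcal F_t)\,\|\,q(\cdot\mid S_t)\big),\qquad 
\mathrm{EW}(p,q)=\mathbb E\,W\big(p(\cdot\mid\mathcal F_t),q(\cdot\mid S_t)\big).$$
Here $W\le1$ is the 1-Wasserstein distance for the maximum norm.

**Definition 3 (Target processes).** Let $k\ge2$. A stationary $[0,1]^d$-valued Markov process with $k$-lagged memory is *regular* if its transition density satisfies $b\le p\le1/b$ for some $b\in(0,1)$. It is *Gaussian* if it is obtained by applying the marginal distribution functions to the coordinates of a stationary Gaussian VAR($k$) with nonsingular innovation covariance.

Among kernels that see only $x_t$, the smallest aKL for $t\ge k$ is the conditional mutual information
$$I_*=I(x_{k+1};x_{1:k-1}\mid x_k).$$
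Let $W_*$ be the corresponding infimum of EW. Both numbers are positive unless the process is first-order Markov. Indeed, $2W_*$ is at least the expected distance between the transition laws of two histories drawn independently given $x_t$.

## 5 The critical order of truncation

Constants $C,c,\kappa>0$ depend only on the process, and $C_d$ depends only on $d$. The proofs are in Appendix A.

**Theorem 1 (Loss of memory).** *For a regular or Gaussian process, all $L\ge1$, all $t\ge C(d+1)^L$ and all $1\le m\le t/2$,*
$$I\big(S_t\,;\,x_{t-m:t-1},\,x_{t+1}\mid x_t\big)\le Cm\,\frac{(d+1)^L\ln t}{t}.$$

**Corollary 1.** *For such a process and $t\ge C(d+1)^L$, every signature model satisfies*
$$\mathrm{aKL}(p,q)\ge I_*-C\,\frac{(d+1)^L\ln t}{t},\qquad 
\mathrm{EW}(p,q)\ge W_*-C\sqrt{\frac{(d+1)^L\ln t}{t}}.$$

The $L^2$ distance between densities on the cube dominates $W$. Hence the order in the universality theorem of [1] cannot be chosen independently of $t$, whatever replaces the linear map and the spline.

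Theorem 1 concerns histories drawn from the data. A generator has more freedom, since it can bias its samples to steer its own signature. The next result shows that this freedom does not remove the obstruction.

**Theorem 2 (Separation).** *Let $P$ be the law of $x_{1:T}$ for a regular process that is not first-order Markov. If $T\ge2$ and $(d+1)^L\ln T\le cT$, then every signature generator $Q$ satisfies*
$$\int\sqrt{dP\,dQ}\le e^{-\kappa T}.$$

Both Kullback–Leibler divergences are therefore at least $2\kappa T$. From a single path, the likelihood ratio test distinguishes $P$ from $Q$ with total error at most $e^{-\kappa T}$.

Finally, the original model shows that the range of orders in these theorems is nearly optimal.

**Theorem 3 (Sharpness).** *Suppose that $(d+1)^L\ge C_dL^{d+1}t$ and that $x_{1:t}$ has a density. Then $S_s$ determines $x_{1:s}$ almost surely for every $s\le t$. Moreover, for every $\varepsilon>0$ there is a Sig-Spline $q$ of order $L$, with finitely many bins, such that $\mathrm{EW}(p,q)<\varepsilon$.*

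**Corollary 2 (Critical order).** *Take a regular process that is not first-order Markov, and let $t\to\infty$.*

1. *If $L-\log_{d+1}t+\log_{d+1}\ln t\to-\infty$, the smallest aKL of a signature model tends to $I_*>0$. Every Sig-Spline has $\mathrm{EW}\ge W_*-o(1)$, and Theorem 2 applies with $T=t$.*
2. *If $L\ge\log_{d+1}t+(d+1)\log_{d+1}\ln t+C_d$, some signature model has zero aKL. The infimum of EW over Sig-Splines is zero, and the true law of $x_{1:t}$ is a signature generator.*

## 6 Examples

### 6.1 Vector autoregression

The latent benchmark process in [1] consists of two independent Gaussian AR(2) series with second-lag coefficients $0.6$ and $0.3$. These coefficients are also the partial autocorrelations at lag two. After mapping the process to the unit square,
$$I_*=-\tfrac12\ln(1-0.6^2)-\tfrac12\ln(1-0.3^2)\approx0.270.$$
If $3^L\ln t=o(t)$, every signature model asymptotically loses at least this many nats per step. This does not conflict with good performance on short windows, because for a window of length $w$ the theorem applies with $t=w$.

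### 6.2 A differenced series

Theorem 1 does not extend to all stationary processes. Let $x_t=(1+\xi_t-\xi_{t-1})/2$, with $\xi_t$ independent and uniform on $[0,1]$. At order two, $S_t$ is equivalent to $(x_t,\xi_t-\xi_0)$. For $t\ge2$, the conditional covariance of $\xi_t-\xi_0$ and $x_{t+1}$ given $x_t$ is $-\frac12\operatorname{Var}(\xi_t\mid x_t)$. Hence $I(S_t;x_{t+1}\mid x_t)$ is a positive constant.

## 7 Conclusion

For regular processes that are not first-order Markov, conditioning on the signature of the whole history requires order $\log_{d+1}t+O(\ln\ln t)$. A more expressive readout does not lower this order, and convex Sig-Splines attain it in expected Wasserstein distance. Two questions are not settled here:

- *The transition window*: The two parts of Corollary 2 differ by about $(d+2)\log_{d+1}\ln t$ levels.
- *The cost of the construction*: Theorem 3 gives no bound on the number of bins or the size of the weights, and it does not approximate densities.

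## A Proofs

We write $h$ for differential entropy, which is nonpositive for variables in a unit cube. We use Bézout's theorem in this form: a system of equations of degree at most $L$ in $M$ complex unknowns has at most $L^M$ isolated solutions.

### A.1 Entropy of the signature

By (S1), for any law of the series and $t\ge2$,
$$h(S_t)\le2DL\ln t,\qquad h(Z_t)\le2DL\ln t.\tag{1}$$
We need a lower bound of comparable size. Let $\rho_n$ be the generic rank of $\sigma_n$, with $\rho_0=0$.

**Lemma 1.** *If $\rho_n<D$, then $\rho_{n+1}>\rho_n$. In particular, $\rho_D=D$.*

*Proof.* Work over $\mathbb C$. The Zariski closure $Y_n\subset G$ of the image of $\sigma_n$ is irreducible of dimension $\rho_n$. The variety $Y_{n+1}$ contains $Y_ng(v)$ and $g(v)Y_n$ for every $v$. Suppose that $\rho_{n+1}=\rho_n$. Then all these varieties coincide.

The algebraic group $\Lambda=\{a\in G:Y_na=Y_n\}$ therefore contains every $g(v)g(0)^{-1}$ and is normalised by $g(0)$. Its Lie algebra $\mathfrak l$ is stable under the unipotent map $\operatorname{Ad}g(0)$, and hence under its logarithm $\operatorname{ad}e_0$. So $\mathfrak l+\mathbb Ce_0$ is a subalgebra.

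Differentiating $g(v)g(0)^{-1}$ at $v=0$ shows that this subalgebra contains every generator modulo $[\mathfrak g,\mathfrak g]$. By nilpotency it equals $\mathfrak g$. Thus $\dim\Lambda\ge D$. Since $Y_n$ contains a coset of $\Lambda$, we get $\rho_n=D$. ∎

For any law of the series, put $H_t=-h(x_t\mid x_{1:t-1})\ge0$.

**Lemma 2.** *There are $\alpha_1,\dots,\alpha_D\ge1$, depending only on $d$ and $L$, with $\sum_j\alpha_j\le2DL$, such that for every law with finite $H_{s+1},\dots,H_{s+D}$,*
$$h(S_{s+D}\mid x_{1:s})\ge-\sum_{j=1}^D\alpha_jH_{s+j}-(d+3)DL.$$

*Proof.* Let $v_j=x_{s+j}-x_{s+j-1}$ and $v=(v_1,\dots,v_D)$. All entropies below are conditional on $x_{1:s}$. Then $h(v)=-\sum_jH_{s+j}$, and $h(S_{s+D})=h(\sigma_D(v))$ by (S2).

By Lemma 1, the Jacobian matrix of $\sigma_D$ has a nonzero $D\times D$ minor $J$. This is an integer polynomial of degree at most $D(L-1)$. Let $v'\in[-1,1]^{(d-1)D}$ consist of the variables whose columns are not in the minor. The map $\Psi(v)=(\sigma_D(v),v')$ has Jacobian $\pm J$, and is at most $L^D$-to-one on $\{J\ne0\}$.

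If $v$ has density $f$, then $\Psi(v)$ has density $\sum f/|J|$, summed over preimages. The normalised summands form the conditional law of $v$ given $\Psi(v)$, whose entropy is at most $D\ln L$. Hence
$$h(\sigma_D(v))\ge h(v)+\mathbb E\ln|J(v)|-D\ln L-(d-1)D\ln2.\tag{2}$$

For a density $f$ on an interval of length one and any $z\in\mathbb C$, the integral of $|u-z|^{-1/2}$ over that interval is at most $\sqrt8$. Gibbs' inequality gives
$$-\int f(u)\ln|u-z|\,du\le2\int f\ln f+\ln8.\tag{3}$$

Order the scalar coordinates of $v$ chronologically. Given the preceding coordinates, each coordinate of $v_j$ lies in an interval of length one. The $d$ corresponding conditional entropies are nonpositive and add up to $-H_{s+j}$, so each is at least $-H_{s+j}$.

Factor $J$ as a polynomial in the last coordinate and apply (3) conditionally to each root. Repeat with its leading coefficient, which is a nonzero integer polynomial in the earlier coordinates. The procedure ends with a nonzero integer, so
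$$\mathbb E\ln|J(v)|\ge-\sum_j n_j(2H_{s+j}+\ln8).$$
Here $n_j$ is the degree in $v_j$ of the monomial selected by the procedure, and $\sum_jn_j\le D(L-1)$. Substitute this in (2) and take $\alpha_j=1+2n_j$. ∎

### A.2 Proof of Theorem 1

The case $L=1$ is trivial. For both classes of processes, $H=H_{k+1}$ is finite and $H_j\le H$ for all $j$. Put
$$B=x_{1:k},\qquad V_t=x_{t+1:t+k-1},\qquad n=k+D,$$
and for $t\ge n$ let $\eta(t)=h(B,Z_t\mid x_t,V_t)$. By (1), $\eta(t)\le2DL\ln t$. By Lemma 2,
$$\eta(n)\ge h(B)+h(S_n\mid B)+h(V_n\mid x_{1:n})\ge-CDL.$$

*Step 1: increments of $\eta$.* Let $t-m\ge n$. By (S2) and the Markov property,
$$h(B,Z_t\mid x_{t-m:t+k-1})=h(B,Z_{t-m}\mid x_{t-m:t+k-1})=\eta(t-m).$$
Thus $\eta$ is finite and nondecreasing, and
$$\eta(t)-\eta(t-m)=I(B,Z_t\,;\,x_{t-m:t-1}\mid x_t,V_t).\tag{4}$$

*Step 2: concavity.* Use primes for the shifted series $x'_j=x_{j+1}$. Since
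$$S_{t+1}=g(x_1)g(x_2-x_1)g(x_2)^{-1}S'_t,$$
the pair $(B,Z_{t+1})$ is a function of $(x_1,B',Z'_t,x'_t)$. Given $B'$, the variable $x_1$ is independent of the shifted series. So for $t>n$, data processing and stationarity give
$$\begin{aligned}\eta(t+1)-\eta(t)&\le I(x_1,B',Z'_t\,;\,x'_{t-1}\mid x'_t,V'_t)\\&=I(B',Z'_t\,;\,x'_{t-1}\mid x'_t,V'_t)=\eta(t)-\eta(t-1).\end{aligned}$$
Now take $t\ge2n$, $m\le t/2$ and $U=x_{t-m:t-1}$. By (4) and concavity,
$$I(S_t;U\mid x_t,V_t)\le m\,\frac{\eta(t)-\eta(n)}{t-n}\le Cm\,\frac{DL\ln t}{t}.\tag{5}$$

*Step 3: removing the conditioning on the future.* After increasing $C$, we may assume that $m\ge k-1$. Then $S_t$ and $V_t$ are independent given $(U,x_t)$, so
$$I(S_t;U\mid x_t)=I(S_t;U,V_t\mid x_t)=I(S_t;V_t\mid x_t)+I(S_t;U\mid x_t,V_t).\tag{6}$$
All terms are finite, since $I(S_t;V_t\mid x_t)\le(k-1)H$. We claim that, for some $\beta>0$ depending only on the process,
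$$I(S_t;V_t\mid x_t)\le(1-\beta)\,I(S_t;U\mid x_t).\tag{7}$$

For a regular process, the conditional density of $V_t$ is at least $\beta=b^{k-1}$. We can therefore sample $V_t$ using an independent coin. With probability $\beta$ it is uniform and independent of the past. Otherwise it is drawn from a kernel applied to $(U,x_t)$. Revealing the coin and applying data processing proves (7).

For a Gaussian process, condition on $x_t$ and undo the marginal transformations. The pair $(x_{t-k+1:t-1},V_t)$ becomes a nondegenerate Gaussian vector. Its largest canonical correlation $\rho<1$ depends on neither $t$ nor $x_t$. After standardisation, the channel from the first component to the second factors through the Ornstein–Uhlenbeck kernel with correlation $\rho$. By Gross's inequality [17], that kernel contracts relative entropy with respect to the standard Gaussian by the factor $\rho^2$. Applying this to the conditional laws given $S_t$ proves (7) with $\beta=1-\rho^2$.

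Combining (5)–(7) bounds $I(S_t;U,V_t\mid x_t)$ by $CmDL\ln t/t$. Since $V_t$ contains $x_{t+1}$, the theorem follows. ∎

*Proof of Corollary 1.* The smallest aKL of a signature model is
$$I(x_{t+1};x_{1:t}\mid S_t)=I_*-I(x_{t+1};S_t\mid x_t),$$
which gives the first bound.

For the second, let $U=x_{t-k+1:t-1}$. Replace the joint law of $(U,S_t)$ by the one under which they are independent given $x_t$. By Pinsker's inequality, this changes EW by at most $I(S_t;U\mid x_t)^{1/2}$. Under the new law, convexity of $W$ shows that replacing $q(\cdot\mid S_t)$ by its average given $x_t$ cannot increase the error. That average has error at least $W_*$. ∎

### A.3 Proof of Theorem 2

The idea is that a signature which predicts the series forwards must also predict it backwards.

Let $\bar p(\cdot\mid x,y)$ be the true density of $x_{t-1}$ given $(x_t,V_t)=(x,y)$. The stationary density of $k$ consecutive observations lies in $[b^k,b^{-k}]$, so $|\ln\bar p|$ is bounded. Define
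$$\psi(x)=\iint\mathrm{TV}\big(\bar p(\cdot\mid x,y),\bar p(\cdot\mid x,y')\big)\,dy\,dy',\qquad\Gamma=\int\psi(x)\,dx.$$
If $\Gamma=0$, the reversed process is first-order Markov, and hence so is the process. Thus $0<\Gamma\le1$.

We may assume that $\int\sqrt{dP\,dQ}=e^{-\varepsilon T/2}$ with $\varepsilon\le1$. Let $R$ be the probability law proportional to $\sqrt{dP\,dQ}$. Then
$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q)=\varepsilon T.$$
All expectations and entropies below are under $R$. Let $a_t$ and $a'_t$ be the expected divergences of $R(x_t\mid x_{1:t-1})$ from the corresponding kernels of $P$ and $Q$. The chain rule gives $\sum_t(a_t+a'_t)=\varepsilon T$. Also $H_t\le a_t+\ln(1/b)$, so $\sum_tH_t\le CT$.

*Step 1: choosing a starting time.* For small $c$, the hypothesis forces $D,k\le T/16$. Average Lemma 2 over the integers $s\in[T/8,T/4]$. This gives some $n=s+D$ with
$$h(S_n)\ge-CDL.$$
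The set $\mathcal T=\{n+1,\dots,T-k+1\}$ has at least $T/2$ elements.

*Step 2: reversing time.* By (S2), the map $(S_n,x_{n+1:T})\mapsto(S_T,x_{n:T-1})$ preserves volume. Hence
$$\begin{aligned}h(S_n)-\sum_{t=n+1}^TH_t&\le h(S_T)+\sum_{t=n+1}^Th(x_{t-1}\mid S_T,x_{t:T})\\&\le h(S_T)+\sum_{t\in\mathcal T}h(x_{t-1}\mid S_t,V_t).\end{aligned}\tag{8}$$
In the last line we dropped nonpositive terms and used that $(S_T,x_{t:T})$ determines $(S_t,V_t)$ for $t\in\mathcal T$. Put
$$\begin{aligned}\bar a_t&=\mathbb E\,\mathrm{KL}\big(R(x_{t-1}\mid S_t,V_t)\,\|\,\bar p(\cdot\mid x_t,V_t)\big)\\&=-h(x_{t-1}\mid S_t,V_t)-\mathbb E\ln\bar p(x_{t-1}\mid x_t,V_t).\end{aligned}$$
Factoring the true density of $x_{n-k+1:T}$ forwards and backwards gives
$$\Big|\sum_{t=n+1}^T\ln p(x_t\mid x_{t-k:t-1})-\sum_{t\in\mathcal T}\ln\bar p(x_{t-1}\mid x_t,V_t)\Big|\le C.$$
For $t>k$ we have $H_t=a_t+\mathbb E\ln p(x_t\mid x_{t-k:t-1})$. So (8), (1) and Step 1 yield
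$$\sum_{t\in\mathcal T}\bar a_t\le\varepsilon T+CDL\ln T.\tag{9}$$

*Step 3: a cost at every time.* Fix $t\in\mathcal T$. The pair $(S_t,x_{t+1:t+j-1})$ determines $S_{t+j-1}$, which is all that the kernel of $Q$ for $x_{t+j}$ uses. Therefore
$$I(x_{t-1};V_t\mid S_t)=\sum_{j=1}^{k-1}I(x_{t-1};x_{t+j}\mid S_t,x_{t+1:t+j-1})\le\sum_{j=1}^{k-1}a'_{t+j}.$$
Let $\varphi(S_t,y)=\mathrm{TV}\big(R(x_{t-1}\mid S_t),\bar p(\cdot\mid x_t,y)\big)$. Apply the triangle inequality through $R(x_{t-1}\mid S_t,V_t)$, followed by Pinsker's inequality. This gives
$$\mathbb E\varphi(S_t,V_t)\le\sqrt{\bar a_t}+\Big(\sum_{j=1}^{k-1}a'_{t+j}\Big)^{1/2}.$$

For a lower bound, replace the law of $V_t$ given $x_{1:t}$ by its counterpart under $P$, whose density is at least $b^{k-1}$. By Pinsker's inequality,
$$\mathbb E\varphi(S_t,V_t)\ge b^{k-1}\,\mathbb E\int\varphi(S_t,y)\,dy-\Big(\sum_{j=1}^{k-1}a_{t+j}\Big)^{1/2}.$$
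The triangle inequality gives $\int\varphi(S_t,y)\,dy\ge\psi(x_t)/2$. The same replacement applied to $x_t$ gives $\mathbb E\psi(x_t)\ge b\Gamma-\sqrt{a_t}$.

Thus $b^k\Gamma/2$ is at most the sum of the four square roots. By Cauchy–Schwarz,
$$\gamma:=\frac{b^{2k}\Gamma^2}{16}\le\bar a_t+\sum_{j=0}^{k-1}(a_{t+j}+a'_{t+j}).$$
Sum over $\mathcal T$ and use (9):
$$\gamma T/2\le(k+1)\varepsilon T+CDL\ln T.$$
For small $c$ the last term is at most $\gamma T/4$. Hence $\varepsilon\ge\gamma/(4k+4)$, and the theorem holds with $\kappa=\gamma/(8k+8)$. ∎

### A.4 Proof of Theorem 3

Regard $v_1,v_2,\dots$ as vectors of indeterminates. Let $E_n=\mathbb Q(v_1,\dots,v_n)$, and let $K_n\subset E_n$ be the field generated by the coordinates of $\sigma_n$. Then
$$K_n(v_1)=\mathbb Q\big(v_1,\sigma_{n-1}(v_2,\dots,v_n)\big).\tag{10}$$
The transcendence degree of $K_n(v_1)$ over $K_n$ is therefore
$$\tau_n=d+\rho_{n-1}-\rho_n.$$
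When $\tau_n=0$, let $m_n$ be the degree over $K_n$ of a coordinate of $v_1$. By (S3), it is the same for all coordinates.

For $n'\ge n$ we have $K_{n'}\subset K_n(v_{n+1},\dots,v_{n'})$. Adjoining these independent variables changes neither transcendence degrees nor minimal polynomials of elements of $E_n$. Hence $\tau_n$ is nondecreasing, and so is $m_n$ wherever it is defined.

**Lemma 3.** *Let $F$ be a field of characteristic zero and $u=(u^1,\dots,u^d)$ indeterminates. If a field $F\subsetneq A\subset F(u)$ is stable under all invertible affine substitutions with coefficients in $\mathbb Q$, then $A=F(u)$.*

*Proof.* The gradients of elements of $A$ span a nonzero subspace of $F(u)^d$ that is stable under rational translations. Its reduced echelon basis is unique, so the entries of that basis are translation invariant and lie in $F$. By the chain rule, the $F$-span of the basis is stable under $\mathrm{GL}_d(\mathbb Q)$, and so equals $F^d$. Thus $F(u)$ is algebraic over $A$.

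Let $f$ be the minimal polynomial of $u^1$ over $A$, and write
$$f(u^1+X)=X^m+c_1X^{m-1}+\dots+c_m.$$
By uniqueness of the minimal polynomial, a rational substitution $u\mapsto\lambda u+z$ sends $c_i$ to $\lambda^ic_i$. Taking $\lambda=1$ shows that $c_i\in F$. Taking $\lambda=2$ then shows that $c_i=0$. So $f(X)=(X-u^1)^m$, and $u^1\in A$. The other coordinates follow by symmetry. ∎

**Lemma 4.** *Let $n,\ell\ge1$ and $f\in E_n\setminus\mathbb Q$. If $f$ is algebraic over $K_{n+\ell-1}$, then $\tau_\ell=0$. If $f\in K_{n+\ell-1}$, then also $m_\ell=1$.*

*Proof.* Put $n'=n+\ell-1$, and take the least $j$ with $f\in E_j$. Let $F=E_{j-1}$ and
$$K=F\big(\sigma_{n'-j+1}(v_j,\dots,v_{n'})\big)\supset K_{n'}.$$
Let $A$ consist of the elements of $F(v_j)$ that are algebraic over $K$, or in the second case that belong to $K$. Then $f\in A\setminus F$.

By (S3), applying one invertible rational affine substitution to $v_j,\dots,v_{n'}$ preserves $K$, and hence $A$. Lemma 3 gives $A=F(v_j)$. The variables in $F$ are independent of $v_j,\dots,v_{n'}$ and can be dropped. So $\tau_{n'-j+1}=0$, and in the second case $m_{n'-j+1}=1$. Since $\ell\le n'-j+1$, monotonicity finishes the proof. ∎

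**Lemma 5.** *If $D>4d^2L^dn$, then $K_n=E_n$.*

*Proof.* Let $\ell$ be the first index with $v_1\notin K_\ell^d$, and let $r$ be the first index with $\tau_r>0$. Both exist because $\rho_j\le D$, and $2\le\ell\le r$.

*Step 1: $D\le d^2r$.* We claim that $\tau_j<d$ implies $\tau_{j'}>\tau_j$, where $j'=j+r-1$. Suppose instead that both equal $\tau<d$. Choose $\tau$ coordinates of $v_1$ that are algebraically independent over $K_j$, and one further coordinate.

These $\tau+1$ coordinates satisfy an irreducible relation $f$ over $K_j$, which we normalise to have one coefficient equal to $1$. They also satisfy a nonzero relation $f'$ over $K_{j'}$. Over $K_j(v_{j+1},\dots,v_{j'})$, their ideal of relations is generated by $f$. Thus $f$ divides $f'$, and the coefficients of $f$ are algebraic over $K_{j'}$.

Those coefficients lie in $E_j$. They are not all in $\mathbb Q$, because the coordinates of $v_1$ are independent over $\mathbb Q$. Lemma 4 gives $\tau_r=0$, a contradiction.

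It follows that $\tau_{dr}=d$, that is, $\rho_{dr}=\rho_{dr-1}$. By Lemma 1, $D=\rho_{dr-1}\le d^2r$.

*Step 2: $r\le4\ell L^d$.* Suppose that $j'=j+\ell-1<r$ and $m_{j'}=m_j$. Then a coordinate of $v_1$ has the same minimal polynomial over $K_j$ and over $K_{j'}$. One of its coefficients lies in $(E_j\cap K_{j'})\setminus\mathbb Q$. Lemma 4 gives $m_\ell=1$, a contradiction. So $m_{j'}>m_j$, and by induction $m_j\ge j/\ell$ for all $j<r$.

For $j<r$, the degree $\delta_j=[E_j:K_j]$ is finite. It counts the points in a generic complex fibre of $\sigma_j$, so $\delta_j\le L^{dj}$. By (10), $\delta_j\ge m_j\delta_{j-1}$. With $j=r-1$ we obtain
$$\Big(\frac j{3\ell}\Big)^j\le\frac{j!}{\ell^j}\le\delta_j\le L^{dj}.$$
Hence $r\le3\ell L^d+1\le4\ell L^d$.

The two steps give $D\le4d^2L^d\ell$, so $n<\ell$. Thus $v_1\in K_j^d$ for every $j\le n$. Repeated use of (10) recovers all of $v_1,\dots,v_n$. ∎

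*Proof of Theorem 3.* Choose $C_d$ so that Lemma 5 applies for all $n\le t+1$. The increments are then rational functions of $\sigma_n$. Every point at which their common denominator $\Pi_n(v)$, a polynomial in $\sigma_n(v)$, does not vanish is alone in its fibre. This proves the first assertion.

*The mask.* Take $n=t+1$, and choose $z$ such that $\Pi_n(\cdot,z)$ is not the zero polynomial. By (S3), being alone in a fibre is preserved when one vector is added to all increments. So $\sigma_n$ is injective on the open set
$$\big\{v:\ \Pi_n(v_1+z-v_n,\dots,v_{n-1}+z-v_n,z)\ne0\big\},$$
and has a Borel inverse there. For every fixed $v_n$, this set contains almost all $(v_1,\dots,v_{n-1})$. Hence the masked signature almost surely determines $(x_{1:t},x_{t+1}^1,\dots,x_{t+1}^{i-1})$ whenever this vector has a density.

*The splines.* Split $[0,1]$ into $M$ equal cells and fix $\delta>0$. Suppose that the splines for coordinates $1,\dots,i-1$ have been built. Draw the history from the data and those coordinates from the model. The resulting vector has a density. Let $Y\in\mathbb R^D$ be its masked signature.

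Consider the true conditional law of the cell of coordinate $i$, given the history and the cells of the earlier coordinates. Evaluated at our sample, it is a Borel function $f(Y)$ with values in the probability simplex.

Since $Y$ is bounded, we can approximate $f$ in mean by a uniformly continuous function with values in the open simplex, and then pass to a fine net. This gives distinct points $y_1,\dots,y_K$ and positive probability vectors $f_1,\dots,f_K$ with
$$\mathbb E\,\mathrm{TV}\big(f(Y),f_{j(Y)}\big)<\delta,$$
where $y_{j(Y)}$ is the point nearest to $Y$. By Fubini's theorem, a small random perturbation of the net makes ties a null event.

Split each cell into $K$ equal bins. Give bin $j$ of cell $a$ the logit
$$\ln f_j(a)+\lambda\big(2\langle y_j,Y\rangle-\|y_j\|_2^2\big).$$
This is affine in $Y$, as a Sig-Spline requires. The bracket is largest at $j=j(Y)$. As $\lambda\to\infty$, the mass of cell $a$ therefore tends almost surely to $f_{j(Y)}(a)$. For some finite $\lambda$, the expected total variation error of the cell probabilities is below $\delta$.

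Do this for $i=1,\dots,d$. Subdividing bins and repeating their logits does not change a spline, so all coordinates can be given the same number of bins.

Finally, given the history, couple the model sample and the true sample one coordinate at a time, using maximal couplings of their cells. All $d$ cells agree with probability at least $1-d\delta$. Hence $\mathrm{EW}\le1/M+d\delta$, which is below $\varepsilon$ for suitable $M$ and $\delta$. ∎
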